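# Conditionals Given a Summary Statistic: A Hammersley–Clifford Theorem and a Dichotomy for Assessing Implicit Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive density is determined by the conditional law of each coordinate given all the others. Stein tests for implicit generative models replace these conditionals by the law of each coordinate given a summary of the others, such as their mean. We ask what such conditionals determine and whether their equality can be tested.

For a positive Lipschitz density on a box and any matrix $V$ with nonzero columns, we prove that the conditionals given the leave-one-out values of $VX$ determine the joint law of each coordinate with $VX$. The choice $V=I$ is the classical statement. It follows that equality of these conditionals has a consistent test of finite-sample level. On $\mathbb R^m$, $m\ge3$, identification can fail even for Gaussians.

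Additivity is essential. In dimension $m\ge4$, consider symmetric analytic scalar summaries with nowhere vanishing partial derivatives. Identification holds on every box if and only if the summary is a monotone function of $\sum_j h(x_j)$. For any other such summary there is a box on which no test that is valid for all positive Lipschitz generator densities has power above its level, at any sample sizes. For the sample variance, and for the mean plus any nonzero multiple of the variance, this happens on every box.

## 1 Introduction

An implicit generative model can be sampled, but its density cannot be evaluated. To compare such a model with $n$ observations in $\mathbb R^m$, Xu and Reinert (2022a) estimate a Stein operator from $N$ synthetic samples. Their operator is assembled from the conditional laws of single coordinates. Conditioning on $m-1$ variables is statistically expensive, so they condition on a summary of these variables, and use the mean in their experiments. A similar device is used for graph generators in Xu and Reinert (2022b).

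With full conditionals nothing is lost. This is the uniqueness part of the Hammersley–Clifford theorem (Brook, 1964; Besag, 1974). With summaries, Xu and Reinert (2022a) point out that their test sees a distribution only up to equality of the conditionals. They do not describe this equivalence, and their Monte Carlo calibration is exact for the narrower hypothesis that the two distributions coincide.

Two questions remain. First, a conditional law by itself says nothing about the law of the conditioning variable. Do the $m$ conditionals together recover the laws of the $m$ summaries? Second, equality of a single conditional law between two samples cannot be tested without further assumptions (Shah and Peters, 2020; Lee, Cha and Kim, 2024). Can the $m$ equalities be tested together?

The answers depend on the summary, for a reason that is visible for the sum $S=\sum_iX_i$. The unknowns are the $m$ laws of $S-X_i$. Each of them, combined with the corresponding conditional, must produce the same law of $S$. This gives $m-1$ functional equations. The identity $\sum_i\mathbb E[X_i\mid S]=S$ gives one more. On a box, the resulting system can be solved starting from a corner. For a non-additive summary, we show that in a suitable region only finitely many linear constraints survive.

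**Our contributions.** We prove a Hammersley–Clifford theorem for all linear summaries of a positive Lipschitz density on a box (Theorem 3.1), and for all additive summaries on finite state spaces. We show that summaries satisfying a transversality condition fail both to identify and to be testable (Theorem 3.3). For symmetric analytic scalar summaries with nowhere vanishing partial derivatives and $m\ge4$, these results combine into an exact dichotomy (Theorem 3.5). We also determine which convergence the summary-based Stein discrepancy controls, and show that one randomly weighted mean detects any fixed alternative almost surely (Corollary 3.6).

Section 2 sets up the conditionals and the testing problem. Section 3 contains the results, Section 4 gives examples, and Section 5 lists open questions. Proofs are in the appendices.

## 2 Conditional distributions and Stein operators

**Conditionals given a summary.** A *box* is a product $B=\prod_{i=1}^m I_i$ of compact nondegenerate intervals, with $m\ge2$. We write $x_{-i}$ for $x$ without its $i$-th coordinate, and $B_{-i}$ for the corresponding box. A probability density on $B$ is *regular* if it is positive and Lipschitz on $B$. We use the same letter for a density and its law.

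The generator has law $q$ and the data have law $p$. Given summaries $t_i=t_i(x_{-i})$, put
$$\pi_i(x)=(x_i,t_i(x_{-i})).$$
We call the laws of $\pi_1(X),\dots,\pi_m(X)$ the *pair laws*. Let $Q_i(\cdot\mid u)$ be the conditional law of $X_i$ given $t_i=u$ under $q$. We write $p\sim_t q$ if, for every $i$, $Q_i$ is also a conditional law of $X_i$ given $t_i$ under $p$. Equality of the pair laws implies $p\sim_tq$. The issue is the converse.

If $q$ is regular and $p$ has a density, the version of $Q_i$ is irrelevant. For the linear summaries below, $Q_i$ has a Lipschitz density $k_i(x\mid u)$ (Appendix A.1). We always use this version, and then $p$ may be any probability measure on $B$.

**Stein operators.** Suppose that the summaries are linear and that $q$ is positive and $C^1$ on $B$. For $I_i=[a_i,b_i]$ let $\omega_i(x)=(x-a_i)(b_i-x)$, and define
$$\mathcal T_ig(x,u)=\partial_x\{\omega_i(x)g(x,u)\}+\omega_i(x)g(x,u)\,\partial_x\log k_i(x\mid u).$$
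Integration by parts gives $\mathbb E_q\mathcal T_ig(\pi_i(X))=0$. With $\mathcal H$ the reproducing kernel Hilbert space of a Gaussian kernel, set
$$D_t(p)^2=\sum_{i=1}^m\ \sup_{\|g\|_{\mathcal H}\le1}\big(\mathbb E_p\,\mathcal T_ig(\pi_i(X))\big)^2 .$$
This is a variant of the discrepancy of Xu and Reinert (2022a). We use one test function per coordinate, and it depends on $x$ only through $\pi_i(x)$. For test functions of all coordinates the Stein identity need not hold.

**The testing problem.** A test is a measurable function $\phi$ with values in $[0,1]$ of $n$ independent draws from $p$ and $N$ independent draws from $q$. It is *valid at level $\alpha$* on $B$ if
$$\mathbb E_{p,q}\phi\le\alpha\quad\text{for every regular $q$ and every density $p\sim_tq$.}$$
No common Lipschitz constant or lower bound is imposed on $q$. Neither is normally available for an implicit model.

## 3 What the conditionals determine

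**Linear summaries.** Let $V$ be a $d\times m$ matrix with nonzero columns $v_1,\dots,v_m$, and let
$$t_i(x_{-i})=\sum_{j\ne i}x_jv_j.\tag{1}$$
The mean corresponds to $V=(1,\dots,1)$. Weighted means, sums over patches of an image and Fourier coefficients are further cases. The choice $V=I$ gives the full conditionals.

**Theorem 3.1.** *Let $q$ be regular on a box $B$, let the summaries be given by (1), and let $p$ be any probability measure on $B$. Then $p\sim_tq$ if and only if $(X_i,VX)$ has the same law under $p$ and $q$ for every $i$.*

The summaries are not assumed to be sufficient, so $Q_i$ may differ from the full conditional. Section 4 shows that the box cannot be replaced by $\mathbb R^m$. On finite spaces the summary may be any additive statistic.

**Proposition 3.2.** *Let $q$ be a positive probability on a product $A_1\times\dots\times A_m$ of finite sets. Let $h_j:A_j\to\mathbb R^d$ and $t_i=\sum_{j\ne i}h_j(x_j)$. Then $p\sim_tq$ if and only if $p$ and $q$ have the same pair laws.*

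This covers the conditional probability of an edge given the number of other edges in a random graph.

**Transversal summaries.** Now let $m\ge4$, and let $t_1,\dots,t_m$ be scalar and $C^\infty$ near $B$. Put
$$E_i(x)=\operatorname{span}\{e_i,\nabla t_i(x)\}\subset\mathbb R^m.$$
Call $x$ *good* if these spaces are two-dimensional and $E_i(x)\cap E_j(x)=\{0\}$ for all $i\ne j$. Equivalently, for all $i\neq j$, the gradients of $t_i$ and $t_j$ are linearly independent after deleting coordinates $i$ and $j$. For the mean there are no good points, since every $E_i$ contains $(1,\dots,1)$.

A number $\tau$ is a *free level* of $t_i$ if two conditions hold:

- $\nabla t_i\neq0$ on $\{t_i=\tau\}\cap B$;
- for every $\xi\in I_i$ there is a good point $x$ with $\pi_i(x)=(\xi,\tau)$ and $x_{-i}\in\operatorname{int}B_{-i}$.

The summaries are *transversal on $B$* if, for almost every $z\in B$ and every $i$, $t_i(z)$ is a free level of $t_i$. This holds if all points of $B$ are good.

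**Theorem 3.3.** *Let $m\ge4$ and let the summaries be transversal on $B$.*

1. *For every regular $q$ there is a density $p\sim_tq$ with $q/2\le p\le3q/2$ under which $t_1$ has a different law.*
2. *For all $n,N$, a test that is valid at level $\alpha$ on $B$ satisfies $\mathbb E_{p_0,q_0}\phi\le\alpha$ for every pair of densities $p_0,q_0$ on $B$.*

The second statement is specific to implicit models. If $q$ were known, resampling $X_i$ from $Q_i$ would give a valid test, as in Candès et al. (2018).

**Testing procedure.** For linear summaries, Theorem 3.1 turns the conditional hypothesis into $m$ unconditional ones. Let $\Delta$ be a metric for weak convergence, such as the maximum mean discrepancy of a Gaussian kernel.

> **Algorithm 1.** *Input:* $n$ observations, a generator, summaries $t_i$, a level $\alpha\in(0,1)$.
>
> 1. Put $b=\lceil m/\alpha\rceil$. Generate a reference batch and batches $1,\dots,b$, each of size $n$. The observations are batch $0$.
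> 2. For each $i$ and $l=0,\dots,b$, let $\Delta_{il}$ be the distance between the empirical laws of $\pi_i$ in batch $l$ and in the reference batch.
> 3. Reject if $\Delta_{i0}>\max_{l\ge1}\Delta_{il}$ for some $i$.

**Corollary 3.4.** *In the setting of Theorem 3.1, Algorithm 1 rejects with probability at most $\alpha$ whenever $p\sim_tq$, for every $n$. Otherwise its rejection probability tends to one as $n\to\infty$.*

The level is unchanged if $\Delta_{il}$ is replaced by the $i$-th term of $D_t^2$, evaluated on batch $l$ with a score fitted on the reference batch.

**A dichotomy.** For symmetric summaries the two preceding cases are exhaustive in the following sense.

**Theorem 3.5.** *Let $m\ge4$, let $J$ be an open interval and let $\alpha\in(0,1)$. Let $t:J^{m-1}\to\mathbb R$ be symmetric and real-analytic with nowhere vanishing partial derivatives, and put $t_i=t(x_{-i})$. The following are equivalent.*

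- *(a) $t(y)=\Phi\big(\sum_kh(y_k)\big)$ for a smooth $h$ with $h'>0$ and a strictly monotone $\Phi$.*
- *(b) On every box $B\subset J^m$ and for every regular $q$, each density $p\sim_tq$ has the pair laws of $q$.*
- *(c) On every box $B\subset J^m$ there is, for some $n$ and $N$, a valid level-$\alpha$ test with power above $\alpha$ against some pair of densities.*

Within this class, the mean is thus the only summary that works on every box, up to changes of scale of the data and of the summary.

**Summary-based Stein discrepancies.** Theorem 3.1 also identifies what $D_t$ measures.

**Corollary 3.6.** *Let $q$ be positive and $C^1$ on $B$.*

1. *For summaries (1) and probability measures $p_1,p_2,\dots$ on $B$, $D_t(p_k)\to0$ if and only if the pair laws of $p_k$ converge weakly to those of $q$.*
2. *Let $p\ne q$ be a probability measure on $B$. For Lebesgue-almost every $w\in\mathbb R^m$, the scalar summaries $t_i=\sum_{j\ne i}w_jx_j$ give $D_t(p)>0$.*

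**Related works.** Uniqueness and compatibility of conditionals given sets of coordinates are studied by Gelman and Speed (1993) and Arnold, Castillo and Sarabia (1999). Dahal and Chattopadhyay (2026) use Brook's factorisation of full conditionals to validate synthetic data. We know of no earlier uniqueness theorem for conditionals given a leave-one-out sum that is not sufficient.

The identity $\mathbb E[Sf(S)]=\sum_i\mathbb E[X_if(S)]$, on which our proof rests, is the basis of size-bias couplings (Goldstein and Rinott, 1996). For independent summands it yields recursions used in risk theory (Dhaene and Vandebroek, 1995). Proposition 3.2 extends such recursions to dependent summands.

Theorem 3.3(2) uses the idea of Shah and Peters (2020) of hiding information in the fine structure of the conditioning variable. The new difficulty is to match $m$ conditionals of one joint law exactly and simultaneously. We resolve it by a closed-range argument related to the use of compact conditional expectations by Breiman and Friedman (1985). The separability step in Theorem 3.5 is classical (Leontief, 1947). Corollary 3.6(1) follows the programme of Gorham and Mackey (2017), and part (2) uses the random projection argument of Cuesta-Albertos, Fraiman and Ransford (2007).

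## 4 Examples

**Gaussian blind spots.** Let $m\ge3$, let $Z$ be standard normal in $\mathbb R^m$, and put
$$X_1=\sqrt{m-2}\,Z_1-2\sum_{j\ge2}Z_j,\qquad X_j=Z_j\quad(j\ge2).$$
Let $q$ be the law of $X$. Let $p$ be the law obtained by adding $\theta$ to each of $Z_2,\dots,Z_m$. Write $S=\sum_iX_i$ and $t_i=S-X_i$.

Under both laws, $X_1$ given $t_1$ is normal with mean $-2t_1$ and variance $m-2$. For $j\ge2$ we have $\operatorname{Cov}(X_j,t_j)=-2$ and $\operatorname{Var}(t_j)=2m$, so the regression slope is $-1/m$. The shift moves $X_j$ by $\theta$ and $t_j$ by $-m\theta$. It therefore preserves the regression line and the residual variance.

Hence $p\sim_tq$, although $S$ has moved by $-(m-1)\theta$. On $\mathbb R^m$, conditionals given the mean can miss an arbitrarily large shift of the mean itself.

**Mean and variance.** Let $m\ge4$ and
$$t(y)=a\bar y+\frac{c}{m-1}\sum_k(y_k-\bar y)^2,\qquad c\ne0,$$
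where $\bar y$ is the mean of $y$. These summaries are transversal on every box, so Theorem 3.3 applies.

Indeed, let $x'$ be $x$ without coordinates $i$ and $j$. The corresponding parts of $\nabla t_i$ and $\nabla t_j$ are proportional to
$$(a-2c\bar x_{-i})\mathbf 1+2cx'\qquad\text{and}\qquad(a-2c\bar x_{-j})\mathbf 1+2cx'.$$
They are independent when all coordinates of $x$ are distinct, so such points are good. Every nonzero level of $t$ is regular. Its level set is a paraboloid or a cylinder over a sphere, and no open piece of it lies in a hyperplane. A level set that meets $\operatorname{int}B_{-i}$ therefore contains interior points whose coordinates are distinct and differ from any given $\xi$.

Thus the hypothesis $p\sim_tq$ is testable for the mean, and becomes untestable when any nonzero multiple of the variance is added.

**Separately chosen weights.** Let $m\ge4$ and $t_i=\sum_{j\ne i}w_{ij}x_j$. For generic weights $w_{ij}$ every point is good, and Theorem 3.3 applies. If instead $w_{ij}=w_j\neq0$, Theorem 3.1 applies. Whether the weights are shared between coordinates therefore matters.

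## 5 Conclusion and future directions

For a regular generator on a box, the conditionals given a leave-one-out linear summary carry exactly the information in the pair laws. Their equality can then be tested with a finite-sample guarantee. For transversal summaries, no number of synthetic samples makes this possible without further restrictions on the generator.

Our results are qualitative. We give no rate in Corollary 3.6 and make no claim about how power depends on $m$. The converse leaves open $m=3$ and non-smooth summaries such as the median. For continuous data we also leave open nonlinear vector-valued additive summaries, such as the mean and variance taken jointly.

## Appendix A. Proof of Theorem 3.1

Throughout, $c$ and $C$ denote positive constants whose values may change.

### A.1 Regularity of the conditionals

**Lemma A.1.** *Let $X$ be uniform on a box $B'$ and let $W$ be a matrix. The conditional law of $X$ given $WX=u$ has a version $\lambda_u$, $u\in W(B')$, that is Lipschitz in $u$ for the Wasserstein-1 distance.*

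*Proof.* We use induction on the number of columns $w_i$. With no columns, or with $W=0$, there is nothing to prove. We may assume that the columns span the target space. Let $\lambda^{(i)}$ be the version for the problem without coordinate $i$.

Suppose that some $w_i$ is not in the span of the other columns. Then $X_i=\xi(WX)$ for a linear function $\xi$, and $\lambda_u=\delta_{\xi(u)}\otimes\lambda^{(i)}_{u-\xi(u)w_i}$ is Lipschitz.

Otherwise, for each $i$, the vector $\sum_{j\neq i}X_jw_j$ has a density $\beta_i$, which is log-concave by Prékopa's theorem. Let $g$ be 1-Lipschitz and put $G(u)=\mathbb E[g(X)\mid WX=u]$. By induction, $G_i(y,u)=\int g(y,\cdot)\,d\lambda^{(i)}_u$ is $C$-Lipschitz. Along a line in direction $w_i$, a version of $G$ is
$$G(u_0+\tau w_i)=\mathbb E\,G_i\big(Y_\tau,\ u_0+(\tau-Y_\tau)w_i\big),$$
where $Y_\tau$ has density proportional to $\mathbf 1_{I_i}(y)\,\beta_i(u_0+(\tau-y)w_i)$.

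Both factors are log-concave. As in Efron (1965), both $Y_\tau$ and $\tau-Y_\tau$ therefore increase with $\tau$ in likelihood ratio order. Hence the quantiles of $Y_\tau$ are nondecreasing and 1-Lipschitz in $\tau$. The quantile coupling gives $|\partial_{w_i}G|\le C$ in the distributional sense on the interior of $W(B')$.

The $w_i$ span the space and $W(B')$ is convex, so $G$ has a $C$-Lipschitz version. Apply this to a countable dense family of functions $g$. The conditional law is then Lipschitz on a set of full measure, and it extends to $W(B')$ by continuity. ∎

Apply the lemma to $B_{-j}$ and to $V$ without its $j$-th column. Then
$$k_j(x\mid u)=\frac{\int q(x,x')\,\lambda_u(dx')}{\int_{I_j}\int q(y,x')\,\lambda_u(dx')\,dy}$$
is a density of $Q_j$, where $x$ and $y$ occupy coordinate $j$. It is Lipschitz in $(x,u)$ and bounded away from zero. If $q$ is $C^1$, then $\partial_xk_j$ is continuous. We extend $k_j$ to all $u\in\mathbb R^d$ by projecting $u$ onto the convex set $t_j(B_{-j})$. This preserves these properties.

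### A.2 A closed equation for the law of $VX$

We may assume that the $v_j$ span $\mathbb R^d$. Choose a linear functional $\ell$ with $\ell(v_j)\ne0$ for all $j$. After an affine change of each coordinate and a rescaling of $v_j$, we may assume that
$$I_j=[0,L_j],\qquad\ell(v_j)=1.$$
Put $L=\min_jL_j$. All measures below live on the cone generated by the $v_j$, on which $|s|\le C\ell(s)$. For a signed measure $\nu$ write
$$M_\nu(r)=|\nu|(\{\ell\le r\}).$$

Define
$$(\nu K_j)(f)=\int\nu(du)\int_0^{L_j}k_j(x\mid u)f(u+xv_j)\,dx,$$
and define $\nu K_j'$ in the same way with $xk_j(x\mid u)$ in place of $k_j(x\mid u)$.

Let $p\sim_tq$. Let $\mu$ and $\mu_j$ be the laws of $VX$ and $t_j$ under $p$. Since $VX=t_j+X_jv_j$ and $\ell(VX)=\sum_jX_j$,
$$\mu=\mu_jK_j\quad(1\le j\le m),\qquad\ell\,\mu=\sum_j\mu_jK_j'.\tag{2}$$
The corresponding laws $\mu^q,\mu^q_j$ under $q$ satisfy the same linear equations.

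**Lemma A.2.** *There are measurable functions $H_j$ on $\mathbb R^d\times[0,L]$ with $|H_j(s,y)-1|\le Cy$ and the following properties. Write*
$$(\sigma H_j)(f)=\int\sigma(ds)\int_0^LH_j(s,y)f(s+yv_j)\,dy.$$
*Let $\nu$ be a finite signed measure that vanishes on $\{\ell<r_0\}$. Then:*

1. *$\nu K_j'=(\nu K_j)H_j$ on $\{\ell<r_0+L\}$.*
2. *If $\nu K_j$ vanishes on $\{\ell<r_0+L\}$, then so does $\nu$.*

*Proof.* Fix $e\in\mathbb R^d$ and put $\kappa(x,y)=k_j(x-y\mid e-xv_j)$ for $0\le y\le x\le L$. This function is Lipschitz and bounded below, uniformly in $e$. Consider the Volterra equation
$$\kappa(x,x)\eta_e(x)+\int_0^x\partial_x\kappa(x,y)\,\eta_e(y)\,dy=\frac{d}{dx}\{x\kappa(x,0)\},$$
with bounded Borel versions of the derivatives. Its Neumann series converges and gives a bounded solution that is measurable in $(e,x)$. The right side equals $\kappa(x,x)+O(x)$, so $\eta_e(x)=1+O(x)$.

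Integrating the equation gives $x\kappa(x,0)=\int_0^x\kappa(x,y)\eta_e(y)\,dy$. With $H_j(s,y)=\eta_{s+yv_j}(y)$, this reads
$$xk_j(x\mid u)=\int_0^xk_j(z\mid u)\,H_j(u+zv_j,\,x-z)\,dz,\qquad0\le x\le L.$$
Mass that starts in $\{\ell\ge r_0\}$ and ends in $\{\ell<r_0+L\}$ travels less than $L$. This proves (1).

For $f\in C_c^1(\{\ell<r_0+L\})$, integration by parts in $x$ gives
$$(\nu K_j)(\partial_{v_j}f)=-\int\nu(du)\Big[k_j(0\mid u)f(u)+\int_0^{L_j}\partial_xk_j(x\mid u)f(u+xv_j)\,dx\Big].\tag{3}$$
There is no term from $x=L_j$, because $f(u+L_jv_j)=0$. If the left side vanishes for all such $f$, taking total variations gives
$$M_\nu(r)\le C\int_{r_0}^rM_\nu(r')\,dr',\qquad r_0\le r<r_0+L.$$
Gronwall's inequality proves (2). ∎

Let $(\nu,\nu_1,\dots,\nu_m)$ be a signed solution of the equations (2) whose components vanish on $\{\ell<r_0\}$. By the lemma,
$$\ell\,\nu=\sum_j\nu H_j\qquad\text{on }\{\ell<r_0+L\}.\tag{4}$$
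Taking $r_0=0$ and total variations, $M_\nu$ is locally absolutely continuous on $(0,L)$, and
$$rM_\nu'(r)\le m(1+Cr)M_\nu(r)\quad\text{for almost every }r\in(0,L).\tag{5}$$

### A.3 Behaviour at the corner

Let $T$ be the image under $V$ of Lebesgue measure on $[0,\infty)^m$. Define the rescaled measures $\mu^\varepsilon(E)=\varepsilon^{-m}\mu(\varepsilon E)$.

**Lemma A.3.** *There is $c_p\ge0$ such that $\mu^\varepsilon\to c_pT$ in total variation on each set $\{\ell\le r\}$, as $\varepsilon\to0$.*

*Proof.* Since $\mu$ is nonnegative, (4) gives the two-sided estimate
$$|rM_\mu'(r)-mM_\mu(r)|\le CrM_\mu(r).$$
Thus $G(r)=r^{-m}M_\mu(r)$ satisfies $|G'|\le CG$. It has a finite limit at $0$, which we write as $c_p/m!$.

*Compactness.* The identity $\mu=\mu_jK_j$ and the lower bound on $k_j$ give $M_\mu(2r)\ge c\,r\,M_{\mu_j}(r)$ for $r\le L$. Hence $M_{\mu_j}(r)\le Cr^{m-1}$ for small $r$. By (3), the distribution $\partial_{v_j}\mu$ is a measure of total variation at most $Cr^{m-1}$ on $\{\ell<r\}$.

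This bound is invariant under the rescaling. The $v_j$ span $\mathbb R^d$, so the $\mu^\varepsilon$ are locally functions of uniformly bounded variation. They are therefore relatively compact in $L^1_{\rm loc}$.

*Identification.* Let $\sigma$ be a limit point. Then $M_\sigma(r)=c_pr^m/m!$. Since $H_j(\varepsilon s,\varepsilon y)\to1$ uniformly for bounded $y$, equation (4) passes to the limit:
$$\int\ell(s)f(s)\,\sigma(ds)=\sum_j\int\sigma(ds)\int_0^\infty f(s+yv_j)\,dy.$$
Fix $\xi\in\mathbb R^d$, and put $\Psi(z)=\int e^{-z\ell(s)+\mathrm i\langle\xi,s\rangle}\sigma(ds)$ for $z>0$. The last equation gives
$$-\Psi'(z)=\Psi(z)\sum_j\frac1{z-\mathrm i\langle\xi,v_j\rangle}.$$
So $\Psi(z)\prod_j(z-\mathrm i\langle\xi,v_j\rangle)$ does not depend on $z$.

The bound $|s|\le C\ell(s)$ gives $\Psi(z)=c_pz^{-m}+O(z^{-m-1})$ as $z\to\infty$. The constant value is therefore $c_p$, and $\Psi$ is the transform of $c_pT$. Hence $\sigma=c_pT$. ∎

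### A.4 Completion of the proof

Lemma A.3 also applies to $q$, and $c_q>0$ because $q$ is bounded below. Put
$$\gamma=c_p/c_q,\qquad\nu=\mu-\gamma\mu^q,\qquad\nu_j=\mu_j-\gamma\mu_j^q.$$
These measures solve the equations (2), and $M_\nu(r)=o(r^m)$ as $r\to0$. By (5), the function $e^{-Cr}r^{-m}M_\nu(r)$ is nonincreasing on $(0,L)$. Its limit at $0$ is zero, so $\nu$ vanishes on $\{\ell<L\}$. By Lemma A.2(2), so do all the $\nu_j$.

Suppose that $\nu$ and all $\nu_j$ vanish on $\{\ell<r_0\}$ for some $r_0>0$. Then (4) gives
$$r_0M_\nu(r)\le C\int_{r_0}^rM_\nu(r')\,dr',\qquad r_0\le r<r_0+L.$$
By Gronwall's inequality and Lemma A.2(2), they all vanish on $\{\ell<r_0+L\}$.

After finitely many steps we obtain $\mu_j=\gamma\mu_j^q$ for every $j$. Comparing total masses gives $\gamma=1$. The laws of $t_j$ and the conditionals given $t_j$ now both agree, so the pair laws agree. Finally, $(X_j,t_j)$ and $(X_j,VX)$ determine each other. The converse implication is immediate. ∎

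## Appendix B. Proof of Theorem 3.3

For an integrable function $\delta$ on $B$, let $\pi_{i\#}\delta$ be the image of $\delta(x)\,dx$ under $\pi_i$. We identify it with its density when it has one.

We use a standard consequence of the implicit function theorem. If a smooth map is a submersion at every point of a compact set, then the image of Lebesgue measure on that set has a bounded density. At a good point, $(\pi_i,\pi_j)$ is a submersion into $\mathbb R^4$ for all $i\neq j$. Let $O$ be the open set of good points in $\operatorname{int}B$.

### B.1 Prescribing marginals up to finitely many constraints

**Lemma B.1.** *Let $\Omega\subset O$ be a compact domain with smooth boundary, and put $R_i=\pi_i(\Omega)$. There is a finite-dimensional space $\mathcal N\subset\bigoplus_iL^1(R_i)$ with the following property. If $\psi\in\bigoplus_iL^\infty(R_i)$ annihilates $\mathcal N$, then there is a function $\delta$ on $B$ with $\pi_{i\#}\delta=\psi_i$ for all $i$ and $\|\delta\|_\infty\le C\|\psi\|_\infty$.*

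*Proof.* We first show that every $y_0\in R_i$ has a preimage $x\in\Omega$ such that $\pi_j(x)\in\operatorname{int}R_j$ for all $j\ne i$. If the fibre of $\pi_i$ over $y_0$ meets $\operatorname{int}\Omega$, this holds because submersions are open maps.

Otherwise take any preimage $x\in\partial\Omega$. The fibre is tangent to $\partial\Omega$ at $x$, so the normal at $x$ belongs to $E_i(x)$. It then lies outside $E_j(x)$ for $j\neq i$. Thus the fibre of $\pi_j$ through $x$ enters $\operatorname{int}\Omega$, and $\pi_j(x)\in\operatorname{int}R_j$.

Let $\Omega_1\subset O$ be a compact neighbourhood of $\Omega$, and put
$$\Omega'=\{x\in\Omega_1:\pi_i(x)\in R_i\text{ for all }i\}.$$
The operator $A\varphi=\sum_i\varphi_i\circ\pi_i$ is bounded from $\bigoplus_iL^1(R_i)$ to $L^1(\Omega')$.

Near the preimage chosen above, use coordinates $(y,z)$ with $y=\pi_i$. Take a smooth probability density $\chi(z)$ with small support and a small neighbourhood $U$ of $y_0$. Then $(y,z)\in\Omega'$ whenever $y\in U\cap R_i$ and $z\in\operatorname{supp}\chi$. For almost every such $y$,
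$$\varphi_i(y)=\int A\varphi(y,z)\,\chi(z)\,dz-\sum_{j\ne i}\int\varphi_j(\pi_j(y,z))\,\chi(z)\,dz.$$
The map $z\mapsto\pi_j(y,z)$ is a submersion. Each term of the sum is therefore an integral operator with a smooth kernel applied to $\varphi_j$. By the Arzelà–Ascoli theorem, this operator is compact from $L^1(R_j)$ to $L^1(U\cap R_i)$.

Covering each $R_i$ by finitely many such neighbourhoods gives
$$\|\varphi\|_1\le C\|A\varphi\|_1+\|\mathcal K\varphi\|$$
for a compact operator $\mathcal K$. Hence $\mathcal N=\ker A$ is finite-dimensional and $A$ has closed range. By the closed range theorem, $A^*$ maps $L^\infty(\Omega')$ onto the annihilator of $\mathcal N$, and preimages can be chosen with norm at most $C\|\psi\|_\infty$. Since $A^*\delta=(\pi_{i\#}\delta)_i$, the lemma follows. ∎

### B.2 Reweighting the laws of the summaries

The free levels of $t_i$ form an open set. This follows from the compactness of $B$ and $I_i$, the openness of the set of good points, and the implicit function theorem.

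**Lemma B.2.** *Let $q$ be regular, put $q_i=\pi_{i\#}q$, and let $J_i$ be a compact set of free levels of $t_i$. There is a bounded linear map $\Lambda$ of finite rank on $\bigoplus_iL^1(J_i)$ with the following property. For every bounded $\rho=(\rho_i)$ with $\Lambda\rho=0$, extended by zero outside the $J_i$, there is a bounded function $\delta$ on $B$ such that*
$$\pi_{i\#}\delta=\rho_i(t_i)\,q_i\quad(1\le i\le m),$$
$$\|\delta\|_1\le C\|\rho\|_1,\qquad\delta\ge-C\big(\|\rho^-\|_\infty+\|\rho\|_1\big).$$
*Here $\rho^-$ is the negative part of $\rho$.*

*Proof.* The density $q_i$ is bounded on $I_i\times J_i$, since $\nabla t_i\ne0$ on the compact set $t_i^{-1}(J_i)\cap B$.

For each point of $I_i\times J_i$, take the good preimage provided by freeness and a small closed product neighbourhood of it in $B$. Finitely many of these neighbourhoods form a compact set $P_i$ with three properties:

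- all its points are good;
- all its points have $x_{-i}\in\operatorname{int}B_{-i}$;
- $w_i=\pi_{i\#}\mathbf 1_{P_i}$ is bounded below on $I_i\times J_i$.

Put
$$\delta_i=\mathbf 1_{P_i}\,\rho_i(t_i)\,\frac{q_i\circ\pi_i}{w_i\circ\pi_i}.$$
Then $\pi_{i\#}\delta_i=\rho_iq_i$. Moreover $\delta_i$ has the sign of $\rho_i(t_i)$, and $|\delta_i|\le C|\rho_i(t_i)|\mathbf 1_{P_i}$.

For $j\ne i$, the map $(t_i,\pi_j)$ is a submersion into $\mathbb R^3$ on $P_i$. Consequently
$$\|\pi_{j\#}\delta_i\|_\infty\le C\|\rho_i\|_1.$$

Next, $\pi_j(P_i)\subset\pi_j(O)$. This needs an argument only when $x\in P_i$ has $x_i$ at an endpoint of $I_i$. In that case $e_i\notin E_j(x)$, so the fibre of $\pi_j$ through $x$ enters $\operatorname{int}B$. It does so at good points, since goodness is an open condition.

The set $O$ is exhausted by compact domains with smooth boundary. We can thus choose $\Omega$ in Lemma B.1 so that $R_j\supset\pi_j(P_i)$ for all $i\ne j$. Put
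$$\psi_j=\sum_{i\ne j}\pi_{j\#}\delta_i,$$
and let $\Lambda\rho$ list the pairings of $\psi$ with a basis of $\mathcal N$. As $\|\psi\|_\infty\le C\|\rho\|_1$, the map $\Lambda$ is bounded.

If $\Lambda\rho=0$, Lemma B.1 gives $\delta'$ with $\pi_{j\#}\delta'=\psi_j$ and $\|\delta'\|_\infty\le C\|\rho\|_1$. The function $\delta=\sum_i\delta_i-\delta'$ has all the stated properties. ∎

### B.3 Failure of identification

Let $J_1$ be a nondegenerate compact interval of free levels of $t_1$, and take $\rho_i=0$ for $i\ge2$. Since $\Lambda$ has finite rank, there is a bounded $\rho_1\ne0$ with $\Lambda\rho=0$. The resulting $\delta$ has integral zero, because $\pi_{2\#}\delta=0$.

For small $\varepsilon>0$, the function $p=q+\varepsilon\delta$ is a density between $q/2$ and $3q/2$. Its first pair law is $(1+\varepsilon\rho_1(t_1))q_1$, and its other pair laws are those of $q$. Hence $p\sim_tq$.

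Each free level is attained at an interior point where $\nabla t_1\ne0$. So $t_1$ has a positive density on $J_1$ under $q$, and its law under $p$ is different. This proves part (1).

### B.4 Failure of testability

Let $\phi$ be valid at level $\alpha$. The set
$$G=\{z\in\operatorname{int}B:\ t_i(z)\text{ is a free level for every }i\}$$
is open and has full measure in $B$. Rejection probabilities are continuous in total variation. We may therefore assume that $q_0$ is regular and that $p_0$ has compact support in $G$. Let $G_1\subset G$ be a compact neighbourhood of this support. We apply Lemma B.2 to $q_0$ with $J_i=t_i(G_1)$.

Fix an integer $M$ and $\beta\in(0,1)$. Let $\theta_\sigma$ be a smooth mollifier of radius $\sigma$. For $z_1,\dots,z_M\in\operatorname{supp}p_0$ put
$$p^z=\frac1M\sum_{k=1}^M\theta_\sigma(\cdot-z_k),\qquad A_i=t_i(\operatorname{supp}p^z).$$
For small $\sigma$ we have $A_i\subset J_i$ and $|A_i|\le CM\sigma$. All estimates below are uniform in $z$.

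*Step 1: meeting the constraints.* Choose bounded elements $f_1,\dots,f_r$ of $\bigoplus_iL^1(J_i)$ whose images form a basis of the range of $\Lambda$. Set the $i$-th component of each to zero on $A_i$. For small $\sigma$ the images still form a basis, with uniformly bounded coordinate functionals.

Hence there is a linear combination $\tilde\rho$ of these modified functions such that
$$\rho_i=\beta^{-1}\mathbf 1_{A_i}+\tilde\rho_i$$
satisfies $\Lambda\rho=0$ and $\|\tilde\rho\|_\infty\le CM\sigma/\beta$. Both $\|\rho^-\|_\infty$ and $\|\rho\|_1$ tend to zero with $\sigma$. For small $\sigma$, Lemma B.2 therefore gives $\delta\ge-\beta q_0$ with $\|\delta\|_1\le\beta$.

*Step 2: a null pair.* Define
$$\tilde q=q_0+\beta p^z,\qquad\tilde p=p^z+\beta\tilde q+\delta.$$
The function $\tilde q$ is positive and Lipschitz, and $\tilde p\ge p^z\geq 0$. Since $\rho_i=1/\beta$ on $A_i$,
$$\pi_{i\#}\tilde p=\pi_{i\#}p^z+\beta\,\pi_{i\#}\tilde q+\rho_i\,\pi_{i\#}q_0=(\beta+\rho_i(t_i))\,\pi_{i\#}\tilde q.$$
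The factor depends only on $t_i$. After normalisation, the densities $p$ and $q$ thus satisfy $p\sim_tq$, and $q$ is regular.

Their total variation distances from $p^z$ and $q_0$ are at most $3\beta$ and $\beta$, respectively. Validity gives
$$\mathbb E_{p^z,q_0}\phi\le\alpha+(3n+N)\beta.$$

*Step 3: averaging.* Draw $z_1,\dots,z_M$ independently from $p_0$. Except with probability at most $n^2/M$, the $n$ draws from $p^z$ use distinct mixture components. They are then independent with density $p_0*\theta_\sigma$. Hence
$$\mathbb E_{p_0*\theta_\sigma,\,q_0}\phi\le\alpha+(3n+N)\beta+n^2/M.$$
Let $\sigma\to0$, then $\beta\to0$ and $M\to\infty$. This proves part (2). ∎

## Appendix C. Remaining proofs

**Proof of Proposition 3.2.** Choose a linear functional $\ell$ that is injective on the range of each $h_j$. Subtracting constants, we may assume that each $h_j$ takes the value $0$ and that $\ell(h_j)>0$ at all its other values.

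Let $p\sim_tq$, and let $\mu$ and $\mu_j$ be the laws of $\sum_jh_j(X_j)$ and $t_j$ under $p$. Terms outside the range of $t_j$ are read as zero. Then
$$\mu(s)=\sum_{a\in A_j}Q_j(a\mid s-h_j(a))\,\mu_j(s-h_j(a)),$$
$$\ell(s)\mu(s)=\sum_j\sum_{a\in A_j}\ell(h_j(a))\,Q_j(a\mid s-h_j(a))\,\mu_j(s-h_j(a)).$$
For an attainable $s\ne0$, the second equation expresses $\mu(s)$ through values of the $\mu_j$ at points with smaller $\ell$. The first equation then determines $\mu_j(s)$ for $s$ in the range of $t_j$, because its coefficient $Q_j(\{h_j=0\}\mid s)$ is positive.

By induction on $\ell(s)$, all these values are fixed multiples of $\mu(0)$. The multiples depend only on the $Q_j$. Normalisation determines $\mu(0)$, so the pair laws equal those of $q$. ∎

**Proof of Corollary 3.4.** If $p\sim_tq$, the pair laws agree by Theorem 3.1. For each $i$, the statistics $\Delta_{i0},\dots,\Delta_{ib}$ are then independent and identically distributed given the reference batch. The first is the strict maximum with probability at most $1/(b+1)\le\alpha/m$. A union bound gives the level.

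If $p\not\sim_tq$, some pair law differs. For that $i$, $\Delta_{i0}$ converges in probability to a positive number, while $\Delta_{il}\to0$ for $l\ge1$. ∎

**Proof of Theorem 3.5.** *(a) implies (b).* Applying $h$ to each coordinate maps boxes to boxes and regular densities to regular densities. It turns the summary into an invertible function of the leave-one-out sum, so Theorem 3.1 applies.

*(b) implies (c).* The proof of Corollary 3.4 shows that Algorithm 1 is valid. It is consistent against any pair of densities with different first marginals.

*(c) implies (a).* Consider the set of $x\in J^m$ at which the gradients of $t_1$ and $t_2$, restricted to coordinates $3,\dots,m$, are linearly independent.

Suppose this set is nonempty. By analyticity it is open and dense, and by symmetry the same holds for every pair of indices. So there is a box consisting of good points. The summaries are transversal on it, and Theorem 3.3(2) contradicts (c).

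The set is therefore empty. By symmetry, $\partial_kt(y)/\partial_lt(y)$ does not depend on any argument other than $y_k$ and $y_l$. It equals $G(y_k,y_l)$ for a single smooth function $G$. This function is positive, since it never vanishes and equals one on the diagonal.

Because $t$ has at least three arguments, $G(a,b)G(b,c)=G(a,c)$. Fix $c\in J$ and choose $h$ with $h'=G(\cdot,c)$. Then $\nabla t(y)$ is a nonzero multiple of $(h'(y_k))_k$.

In the coordinates $h(y_k)$, the level sets of $\sum_kh(y_k)$ are convex, and $t$ is constant on each of them. Thus $t=\Phi(\sum_kh(y_k))$ with $\Phi'\ne0$. ∎

**Proof of Corollary 3.6.** We first show that $D_t(p)=0$ implies $p\sim_tq$. The space $\mathcal H$ contains all polynomials multiplied by a fixed Gaussian, so it is dense in $C^1$ on every box. Hence $\mathbb E_p\mathcal T_ig=0$ for every $C^1$ function $g$.

Take $g(x,u)=g_1(x)g_2(u)$, with $g_1$ in a countable dense subset of $C^1(I_i)$. For almost every $u$ under the law of $t_i$, the conditional law $P_u$ of $X_i$ under $p$ then satisfies
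$$\int\frac{(\omega_ig_1k)'}{k}\,dP_u=0\quad\text{for all }g_1\in C^1(I_i),$$
where $k=k_i(\cdot\mid u)$.

Let $f\in C^1(I_i)$ satisfy $\int fk=0$, and put
$$g_1(x)=\frac{1}{\omega_i(x)k(x)}\int_{a_i}^xf(y)k(y)\,dy.$$
The integral is $C^2$ and vanishes at both endpoints, so $g_1\in C^1(I_i)$. The identity above becomes $\int f\,dP_u=0$. Thus $P_u=Q_i(\cdot\mid u)$.

Each term of $D_t(p)^2$ is the squared norm of the expectation of a continuous $\mathcal H$-valued function of $\pi_i(X)$. So $D_t$ is a weakly continuous function of the pair laws, and it vanishes at $q$. This gives one direction of (1).

Conversely, suppose that $D_t(p_k)\to0$. Every weak limit point $p$ of $(p_k)$ has $D_t(p)=0$. By Theorem 3.1 it has the pair laws of $q$. Since $B$ is compact, this proves (1).

For (2), suppose that $w$ has no zero entry and that $D_t(p)=0$ for the corresponding summaries. By Theorem 3.1, $\langle w,X\rangle$ has the same law under $p$ and $q$. Their characteristic functions therefore agree at $w$. The difference of these functions is real-analytic and not identically zero, so its zero set is Lebesgue-null. ∎
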